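# Agnostic Query Learning of Polynomial Threshold Functions via Joint Regression on Random Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries allow parities and decision trees to be learned in polynomial time from arbitrarily corrupted labels. These results rest on linear structure, and no comparable guarantee has been available for thresholds of polynomials of degree two or more. We show that, for every fixed $k$, degree-$k$ polynomial threshold functions in $n$ variables can be learned with queries to error $\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$. The result holds under product distributions, including the Gaussian and the uniform distribution on the cube. Earlier running times were exponential in a power of $1/\epsilon$. The same algorithm agnostically learns degree-$k$ polynomials over $\mathbb F_2$, which gives an improper Goldreich–Levin theorem of every order with polynomial bounds. Our method adds one variable at a time and regresses random restrictions of the target on one another's fits. The regression coefficients are functions supplied by a learner of lower degree.

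## 1 Introduction

Polynomial threshold functions (PTFs) are the classifiers behind quadratic discriminants, polynomial kernel machines and logistic models with interaction terms. A PTF of degree $k$ labels $x$ by $\operatorname{sgn}p(x)$, where $p$ is a real polynomial of degree at most $k$. In agnostic learning [1] the labels are arbitrary. The learner must find a classifier with error at most $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the error of the best PTF.

For fixed $k$, polynomial regression [2] solves this problem from random examples in time $n^{\mathrm{poly}(1/\epsilon)}$ when the inputs are Gaussian or uniform on the cube [3, 4]. Statistical query algorithms cannot avoid this kind of dependence on $\epsilon$ [5]. A learner that chooses its own inputs can sometimes do far better, as it does for parities and decision trees [6, 7, 8].

Split the variables into a prefix $y$ and a suffix $s$, and view a function as a matrix indexed by $y$ and $s$. A parity then has rank one, and a small decision tree has small rank. Already in degree two this structure disappears: $(-1)^{\langle y,s\rangle}$ is a Hadamard matrix. Its columns are nevertheless multiples of one another, provided the multipliers may be functions of lower degree. We turn this observation into an algorithm that tolerates arbitrary labels. We make three contributions.

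1. We give a query algorithm that predicts any bounded function, up to an additive $\epsilon$, as well as the best multiple of a degree-$k$ phase $e^{\mathrm ip(x)}$. On the cube it takes time $(n/\epsilon)^{O(2^k)}$.
2. We deduce polynomial-time agnostic learners for PTFs and for $\mathbb F_2$-polynomials of every fixed degree.
3. We obtain polynomial-time learners for intersections and majorities of polynomially many PTFs with noiseless labels. We also obtain agnostic regression for networks whose hidden units act on polynomials.

The contribution lies in the cases $k\ge2$. Our learners are improper: they output a circuit, which is evaluated without further queries.

**Related Work:** Diakonikolas et al. [9] use queries to agnostically learn functions of a low-dimensional projection of a Gaussian input, including PTFs of such a projection. Their running time is polynomial in $n$ but exponential in a power of $1/\epsilon$. Gopalan et al. [10] learn functions of halfspaces from noiseless queries. Karchmer [11] agnostically learns circuits with few degree-$k$ threshold gates in time about $2^{n-n/(k+1)}$.

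For $\mathbb F_2$-polynomials, local list decoding applies when $\mathrm{OPT}$ is below $2^{-k}$ [12]. Carmosino et al. [13] reach error $\mathrm{polylog}(n)\cdot\mathrm{OPT}$ in quasi-polynomial time. At arbitrary noise levels there are quadratic [14, 15] and cubic [16] Goldreich–Levin theorems. These return a polynomial, which our algorithm does not. We know of no earlier algorithm, proper or improper, that reaches $\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$ for every fixed degree.

Several of our ingredients are established. Compressing a prefix–suffix matrix underlies the learning of automata [17] and hidden Markov models [18], the tensor-train SVD [19], and agnostic tomography of matrix product states [20, 21]. For $k=1$ our sweep is a method of this kind. Lowering the degree by dividing two restrictions is the differencing step used by Babai, Nisan and Szegedy [22]. Our inner loop, and the passage from residual correlations to prediction error, follow work on boosting [23, 24, 25, 26]. The new element is the consistency condition of Section 3, under which errors only add over the $n$ steps, although the matrices may have exponential rank.

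## 2 A Pocket Review of Polynomial Phases

Let $\Sigma$ be an alphabet of size $q\ge2$ and let $\mu$ be a product distribution on $\Sigma^n$. Write $\langle f,g\rangle=\mathbb E_\mu[f\bar g]$ and $\|f\|^2=\langle f,f\rangle$. The closed complex unit disc is $\mathbb D$, and $\operatorname{sgn}0=1$.

A real function $p$ has *order* $k$ if $p(x)=\sum_{|S|\le k}p_S(x_S)$, where each $p_S$ is an arbitrary real function of the coordinates in $S$. Polynomials of degree $k$ are examples. The *phases* of order $k$ form the set
$$\mathcal P_k=\{e^{\mathrm ip}:p\text{ has order }k\}.$$
This set is compact and closed under products and conjugation. The elements of $\mathcal P_0$ are the constants of modulus one. Define
$$\operatorname{cor}_k(f)=\max_{g\in\mathcal P_k}|\langle f,g\rangle|,\qquad \|c\|_{(k)}=\inf\Big\{\sum_l|\alpha_l|:\ c=\sum_l\alpha_lg_l,\ g_l\in\mathcal P_k\Big\}.$$
It follows directly that
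$$|\langle f,c\rangle|\le\|c\|_{(k)}\operatorname{cor}_k(f),\qquad \|cc'\|_{(k)}\le\|c\|_{(k)}\|c'\|_{(k)}.\tag{1}$$

For $\varphi:\mathbb R\to\mathbb R$, let $\|\varphi\|_{BV}$ be $\sup|\varphi|$ plus the total variation of $\varphi$. The following standard estimates are proved in Appendix A.

**Lemma 1.** *Let $k,n\ge1$. There is a number $W_0=(nq)^{O(k)}$ for which the following hold.*

1. *If $P$ is integer-valued of order $k$ and $\varphi:\mathbb Z_m\to[-1,1]$, then $\|\varphi(P\bmod m)\|_{(k)}\le\sqrt m$.*
2. *If $p$ has order $k$, then $\|\mathbf 1[p\ge0]\|_{(k)}\le W_0$.*
3. *If $p$ has order $k$, then $\|\varphi(p)\|_{(k)}\le W_0\|\varphi\|_{BV}$.*

## 3 The Query Model and the Anchored Representation

**Notation:** An *oracle* for $f$ answers a query $x$ with a value $Y\in\mathbb D$ of mean $f(x)$, using fresh randomness. A fixed labelling chosen by an adversary is a special case. An *example* is a pair $(X,Y)$ obtained by querying $X\sim\mu$.

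A function of the first $j$ coordinates is also regarded as a function on $\Sigma^n$. When we apply $\operatorname{cor}_k$ to it, we use phases on $\Sigma^j$. The *gain* of a predictor $h$ is
$$G(f,h)=\|f\|^2-\|f-h\|^2=2\operatorname{Re}\langle f,h\rangle-\|h\|^2.$$
The best multiple of a phase $g$ has gain $|\langle f,g\rangle|^2$.

**Key structural property:** Any two columns of a phase differ by a phase of lower order.

**Lemma 2.** *Let $k\ge1$, $g\in\mathcal P_k$ and $s,s'\in\Sigma^{n-j}$. Then $y\mapsto g(y,s)\overline{g(y,s')}$ is a phase of order $k-1$ on $\Sigma^j$.*

Indeed, write $g=e^{\mathrm ip}$. The terms of $p$ with $S\subseteq[j]$ cancel, and every other term involves at most $k-1$ coordinates of $y$.

**Anchored Representation:** Fix *anchors* $z^1,\dots,z^M\in\Sigma^n$. For $0\le j\le n$, they select the restrictions
$$f^j_a=f(\,\cdot\,,z^a_{>j}):\Sigma^j\to\mathbb D.$$
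An *anchored representation* is an array of functions $h^j_a:\Sigma^j\to\mathbb D$, one for each restriction. Its *output* is $h=\frac1M\sum_ah^n_a$. We call the representation *$\tau$-consistent* if, for all $j\in[n]$, $\sigma\in\Sigma$ and $a,b\in[M]$,
$$\operatorname{cor}_{k-1}\Big(\big(f^j_a-h^j_a\big)(\cdot,\sigma)\;\bar d\Big)\le2\tau\qquad\text{for }d=h^{j-1}_b\text{ and for }d=h^j_b(\cdot,\sigma).\tag{2}$$

Condition (2) involves only order $k-1$, yet it controls every phase $g$ of order $k$. To see how, put $g^j_a=g(\cdot,z^a_{>j})$ and
$$F=f\bar g,\qquad v_j=\mathbb E[F\mid x_{\le j}],\qquad \hat v_j=\frac1M\sum_af^j_a\,\overline{g^j_a},\qquad w_j=\frac1M\sum_ah^j_a\,\overline{g^j_a}.\tag{3}$$
These four functions appear only in the analysis.

**Lemma 3 (Properties of the Anchored Representation).** *For a $\tau$-consistent representation, every $g\in\mathcal P_k$ and every $j\in[n]$:*

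1. $\|F-w_n\|=\|f-h\|$.
2. $|\langle\hat v_j-w_j,\,w_j\rangle|\le2\tau$ *and* $|\langle\hat v_j-w_j,\,w_{j-1}\rangle|\le2\tau$.
3. $\|F-w_j\|^2\le\|F-w_{j-1}\|^2+8\tau+\|\hat v_j-v_j\|^2$.

If we expanded each level in terms of the previous one, the coefficients could grow exponentially in $n$. Lemma 3 never uses those coefficients, because $w_j$ is a plain average at every level. The second choice of $d$ in (2) makes this average nearly orthogonal to its own residual, which permits the comparison with $w_{j-1}$.

## 4 Learning by Joint Regression

The algorithm consists of two procedures. $\mathrm{Learn}_k$ builds a consistent representation by calling $\mathrm{Fit}_{k-1}$, which in turn calls $\mathrm{Learn}_{k-1}$. Sample sizes are given by
$$\nu(\tau,\delta)=\Big\lceil\tau^{-2}\big(1+\sqrt{2\ln(1/\delta)}\big)^2\Big\rceil.$$

### 4.1 Joint Regression

$\mathrm{Fit}_k$ maintains fits $h_1,\dots,h_M$ to $M$ targets on a common domain. It also has a list of $K$ *multipliers*. These are explicit $\mathbb D$-valued functions, and they may depend on the current fits. We write $\operatorname{clip}$ for the nearest-point projection onto $\mathbb D$.

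> **Algorithm 1: $\mathrm{Fit}_k$**
>
> **Input:** Oracles for $f_1,\dots,f_M$, the multiplier list, and $\tau,\delta\in(0,1)$.
>
> Set every $h_a=0$. Set $\lambda=\tau^2/4$, $T=\lfloor M/\tau^2\rfloor+1$ and $\delta'=\delta/(2TMK)$. In each pass, do the following for each $a\in[M]$ and each current multiplier $d$.
>
> - Let $r=\frac12(f_a-h_a)\bar d$ and compute $\psi=\mathrm{Learn}_k(r,\lambda,\delta')$.
> - Estimate $G(r,\psi)$ by averaging over $\nu(\lambda/3,\delta')$ fresh examples of $r$.
> - If the estimate is at least $2\lambda$, set $h_a\leftarrow\operatorname{clip}(h_a+2d\psi)$ and end the pass.
>
> Return the fits after the first pass with no update, or after $T$ passes.

### 4.2 The Sweep

> **Algorithm 2: $\mathrm{Learn}_k$**
>
> **Input:** An oracle for $f:\Sigma^n\to\mathbb D$, and $\epsilon,\delta\in(0,1)$.
>
> - If $k=0$ or $n=0$, return the mean label of $\nu(\sqrt\epsilon,\delta)$ examples.
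> - Set $\tau=\epsilon/(10n)$ and $M=\nu(\tau,\delta/(4n))$. Draw examples $(z^a,Y_a)$ for $a\in[M]$, and let $h^0_a$ be the constant $Y_a$.
> - For $j=1,\dots,n$ and each $\sigma\in\Sigma$, run $\mathrm{Fit}_{k-1}$ on the $M$ targets $f^j_a(\cdot,\sigma)$, with parameters $\tau$ and $\delta/(2nq)$. The $2M$ multipliers are $h^{j-1}_1,\dots,h^{j-1}_M$ and the $M$ current fits. Define $h^j_a(\cdot,\sigma)$ to be the $a$th fit returned.
> - Return $h=\frac1M\sum_ah^n_a$.

For real labels, the final learner runs $\mathrm{Fit}_k$ on the single target $f$. Its multipliers are $1$, $u$ and $\operatorname{sgn}u$, where $u$ is the real part of the current fit. It outputs $u$ for regression and $\operatorname{sgn}u$ for classification.

### 4.3 Implementation Details

**Storing the fits:** The fits are wires of one circuit. Its gates perform arithmetic, conjugation, clipping and signs, or select one of $q$ wires according to an input coordinate. An update attaches the circuit for $\psi$ and a constant number of further gates. It reuses the wires for $h_a$ and $d$, since all three functions are evaluated at the same input. Circuit sizes therefore add across updates. We count arithmetic operations, including square roots, at unit cost.

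**Simulating the oracles:** To answer a query $y$ for $r$, we obtain an answer $Y$ for $f_a$ at $y$ and return $\frac12(Y-h_a(y))\overline{d(y)}$. This value lies in $\mathbb D$ and has mean $r(y)$.

## 5 Analysis

We treat two kinds of inputs, each with its own comparison class $\mathcal C$. Throughout, $W\ge1$.

**Assumption 1 (Discrete inputs).** *The learner can sample from the product distribution $\mu$ on $\Sigma^n$, which need not be known. The class $\mathcal C$ consists of the real functions with $\|c\|_{(k)}\le W$.*

**Assumption 2 (Real inputs).** *The distribution $\mu$ is a product on $\mathbb R^n$. The learner can compute quantiles of each marginal and sample it conditioned on an interval. The class $\mathcal C$ consists of the finite sums $\sum_l\varphi_l(p_l(x))$, where the $p_l$ are polynomials of degree at most $k$ and $\sum_l\|\varphi_l\|_{BV}\le W$.*

Neither assumption restricts the labels or the size of the polynomials' coefficients. Write $\operatorname{err}(c)=\mathbb P(c(X)\ne Y)$.

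**Theorem 4.** *Let $k\ge1$, $n\ge2$ and $\epsilon,\delta\in(0,1/4)$, and let the labels lie in $[-1,1]$. There is a query algorithm with running time*
$$\Big(\frac{nqW\log(1/\delta)}{\epsilon}\Big)^{O(2^k)}\ \text{under Assumption 1},\qquad\Big(\frac{nW\log(1/\delta)}{\epsilon}\Big)^{2^{O(k)}}\ \text{under Assumption 2}.$$
*It outputs a $[-1,1]$-valued function $u$, which can be evaluated in the same time without queries. With probability at least $1-\delta$, the following hold for all $c\in\mathcal C$.*

1. $\mathbb E(Y-u(X))^2\le\mathbb E(Y-c(X))^2+\epsilon$.
2. *If $Y$ and $c$ take values in $\{\pm1\}$, then $\operatorname{err}(\operatorname{sgn}u)\le\operatorname{err}(c)+\epsilon$.*
3. *If $Y\in\{\pm1\}$ and $Yc(X)\ge1$ almost surely, then $\operatorname{err}(\operatorname{sgn}u)\le\epsilon$.*

**Synopsis:** Since $\|\operatorname{sgn}\|_{BV}=3$, the second claim gives agnostic learning of PTFs in polynomial time for each fixed $k$. The exponent $2^k$ arises because each reduction of the order squares the required accuracy.

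An exponent polynomial in $k$ is unlikely. Every function in $\mathsf{ACC}^0$ is a function of one integer polynomial of polylogarithmic degree and quasi-polynomial range [27]. By Lemma 1, such an exponent would let us learn $\mathsf{ACC}^0$ in quasi-polynomial time. That would break the candidate pseudorandom functions in $\mathsf{ACC}^0$ of [28].

### 5.1 A Goldreich–Levin Theorem of Every Order

Theorem 4 rests on the following guarantee for the sweep.

**Theorem 5.** *Let $k,n\ge0$, let $\mu$ be a product distribution on $\Sigma^n$, and let $f:\Sigma^n\to\mathbb D$. With probability at least $1-\delta$, the output $h:\Sigma^n\to\mathbb D$ of $\mathrm{Learn}_k(f,\epsilon,\delta)$ satisfies*
$$G(f,h)\ge\operatorname{cor}_k(f)^2-\epsilon.$$
*For $n\ge1$, the running time and circuit size are at most $A^{O(2^k)}$, where $A=400n^2q\ln(e/\delta)/\epsilon$.*

### 5.2 A Guarantee for Joint Regression

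**Lemma 6.** *Suppose the gain bound of Theorem 5 holds at order $k$. With probability at least $1-\delta$, the fits returned by $\mathrm{Fit}_k$ satisfy*
$$\operatorname{cor}_k\big((f_a-h_a)\bar d\big)\le2\tau$$
*for every $a$ and every multiplier $d$ in the final list.*

**A note on the Proofs:** The argument is an induction on the order. Theorem 5 at order $k-1$ gives Lemma 6 at order $k-1$, and hence condition (2). Lemma 3 then gives Theorem 5 at order $k$. The only outside results we use are McDiarmid's inequality and the integer weight bound for halfspaces.

## 6 Consequences

We state running times for constant $\delta$.

**Polynomial thresholds:** Degree-$k$ PTFs are agnostically learnable in time $(n/\epsilon)^{2^{O(k)}}$. For any product distribution on the cube, use Assumption 1 with $W=3W_0$. For real inputs, use Assumption 2 with $W=3$. Every known Gaussian distribution is covered, because affine changes of variables preserve the class.

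**Polynomials modulo $m$:** If $P$ has degree $k$ over $\mathbb F_2$, then $(-1)^P\in\mathcal P_k$. These functions are therefore agnostically learnable in time $(n/\epsilon)^{O(2^k)}$. By Lemma 1, arbitrary Boolean functions of a degree-$k$ integer polynomial modulo $m$, on the cube, take time $(nm/\epsilon)^{O(2^k)}$.

**Intersections and majorities:** Suppose $Y=1$ when at least $\theta\in[t]$ of the degree-$k$ inequalities $p_1\ge0,\dots,p_t\ge0$ hold, and $Y=-1$ otherwise. Then
$$c=2\sum_l\mathbf 1[p_l\ge0]-2\theta+1$$
satisfies $Yc\ge1$. The third claim of Theorem 4 gives error $\epsilon$ in time $(nt/\epsilon)^{2^{O(k)}}$.

**Circuits with few gates:** Consider a circuit on the cube with $t$ gates, each a degree-$k$ PTF of the inputs and of earlier gates. For each of the $2^t$ assignments of gate values, the indicator that the assignment is correct is a product of $t$ threshold indicators of the inputs. By (1), the output has norm at most $(2W_0)^t$. Agnostic learning thus takes time $(n^{kt}/\epsilon)^{O(2^k)}$. For $t=n^{0.99}$, $k=o(\log n)$ and $\epsilon=1/\mathrm{poly}(n)$, this is $2^{n^{0.99+o(1)}}$, compared with about $2^{n-n/(k+1)}$ in [11].

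## 7 Conclusion

With queries, PTFs and $\mathbb F_2$-polynomials of any fixed degree can be learned to error $\mathrm{OPT}+\epsilon$ in polynomial time under product distributions. The learner never identifies a polynomial. It enforces a condition of lower order, and that condition makes it competitive with all polynomials of the given degree.

The exponents are large, and we make no claim of practicality. We leave open whether, at every fixed degree, a correlated polynomial can be extracted from the circuit in polynomial time. We also leave open how far the independence of the inputs can be relaxed.

## References

[1] M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.

[2] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Computing*, 2008.

[3] I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, L.-Y. Tan. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. *STOC*, 2010.

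[4] D. Kane. The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions. *Computational Complexity*, 2011.

[5] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

[6] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[7] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Computing*, 1993.

[8] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. *STOC*, 2008.

[9] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.

[10] P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. *COLT*, 2012.

[11] A. Karchmer. Agnostic membership query learning with nontrivial savings: new results and techniques. *ALT*, 2024.

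[12] P. Gopalan, A. Klivans, D. Zuckerman. List-decoding Reed–Muller codes over small fields. *STOC*, 2008.

[13] M. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova. Agnostic learning from tolerant natural proofs. *APPROX/RANDOM*, 2017.

[14] M. Tulsiani, J. Wolf. Quadratic Goldreich–Levin theorems. *FOCS*, 2011.

[15] J. Briët, D. Castro-Silva. A near-optimal quadratic Goldreich–Levin algorithm. arXiv preprint, 2025.

[16] D. Kim, A. Li, J. Tidor. Cubic Goldreich–Levin. *SODA*, 2023.

[17] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 2000.

[18] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

[19] I. Oseledets. Tensor-train decomposition. *SIAM J. Scientific Computing*, 2011.

[20] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. *STOC*, 2025.

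[21] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.

[22] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[23] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[24] A. Kalai, V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[25] V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

[26] V. Feldman. Learning DNF expressions from Fourier spectrum. *COLT*, 2012.

[27] R. Beigel, J. Tarui. On ACC. *Computational Complexity*, 1994.

[28] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, D. Wu. Exploring crypto dark matter. *TCC*, 2018.

[29] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Institute*, 1961.

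## Appendix A: Expansions into Phases

**Proof of Lemma 1.** For the first claim, expand
$$\varphi(P\bmod m)=\sum_{t\in\mathbb Z_m}\hat\varphi(t)e^{2\pi\mathrm itP/m}.$$
Each exponential lies in $\mathcal P_k$. By Parseval and Cauchy–Schwarz, $\sum_t|\hat\varphi(t)|\le\sqrt m$.

For the second claim, $p$ is a linear combination of the indicators $\mathbf 1[x_S=\alpha]$ with $|S|\le k$ and $\alpha\in\Sigma^S$. There are at most $D=(nq+1)^k$ of these. Every linear threshold function on $\{0,1\}^D$ has a representation whose weights and threshold are integers of magnitude $2^{O(D\log D)}$ [29]. Hence $\mathbf 1[p\ge0]=\mathbf 1[P\ge0]$ for an integer-valued $P$ of order $k$ with $|P|\le N$, where $N=2^{O(D\log D)}$ is a positive integer.

Take $m=2N+1$, and let $\varphi$ be the indicator of $\{0,\dots,N\}$ in $\mathbb Z_m$. Then $\mathbf 1[P\ge0]=\varphi(P\bmod m)$. Summing a geometric series gives
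$$|\hat\varphi(t)|\le\frac1{m|\sin(\pi t/m)|}\le\frac1{2|t|}\qquad(1\le|t|\le N).$$
So $\sum_t|\hat\varphi(t)|\le2+\ln N$, and we take $W_0=2+\ln N$.

For the third claim, let $t_1<\dots<t_L$ be the values of $p$. Then
$$\varphi(p)=\varphi(t_1)+\sum_{l\ge2}\big(\varphi(t_l)-\varphi(t_{l-1})\big)\mathbf 1[p\ge t_l].$$
Apply the second claim to each indicator. ∎

## Appendix B: Analysis of Joint Regression

We use one concentration bound for all estimates.

**Lemma 7.** *The average of $m=\nu(\tau,\delta)$ i.i.d. random vectors in the unit ball of a Hilbert space is within $\tau$ of its mean with probability at least $1-\delta$.*

**Proof.** Let $Z$ be the distance between the average and its mean. Then $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le m^{-1/2}$. Changing one vector changes $Z$ by at most $2/m$. McDiarmid's inequality therefore gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-mt^2/2}$. Take $t=\sqrt{2\ln(1/\delta)/m}$. ∎

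**Proof of Lemma 6.** There are at most $TMK$ calls to $\mathrm{Learn}_k$ and as many estimates. Given the past, each call has a fixed target and fails with probability at most $\delta'$.

Each estimate averages $2\operatorname{Re}(Y\overline{\psi(X)})-|\psi(X)|^2$ over examples $(X,Y)$ of $r$. This variable has mean $G(r,\psi)$ and modulus at most $3$. By Lemma 7, the estimate is accurate to within $\lambda$ except with probability $\delta'$. With probability at least $1-\delta$, then, all calls and estimates succeed. We work on this event.

At an update, $G(r,\psi)\ge\lambda$. Clipping cannot increase the distance to $f_a(y)\in\mathbb D$, and $|d|\le1$. Hence
$$\begin{aligned}
\|f_a-\operatorname{clip}(h_a+2d\psi)\|^2&\le\|f_a-h_a\|^2-4\operatorname{Re}\langle(f_a-h_a)\bar d,\psi\rangle+4\|\psi\|^2\\
&=\|f_a-h_a\|^2-4G(r,\psi)\\
&\le\|f_a-h_a\|^2-\tau^2.
\end{aligned}$$
The potential $\sum_a\|f_a-h_a\|^2$ starts at no more than $M$ and is nonnegative. There are thus at most $T-1$ updates, and the procedure ends with a pass that makes none.

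That pass tests every $a$ against every multiplier in the final list. Each estimate is below $2\lambda$, so $G(r,\psi)<3\lambda$. The guarantee for $\mathrm{Learn}_k$ gives $\operatorname{cor}_k(r)^2<4\lambda=\tau^2$. Since $(f_a-h_a)\bar d=2r$, the lemma follows. ∎

## Appendix C: Analysis of the Sweep

**Proof of Lemma 3.** At level $n$ the suffix is empty, so $g^n_a=g$ for every $a$. Thus $F-w_n=(f-h)\bar g$. The first claim follows because $|g|=1$.

For the second claim, write $x_{\le j}=(y,\sigma)$. The variables $y$ and $\sigma$ are independent, so expanding (3) gives
$$\langle\hat v_j-w_j,w_j\rangle=\frac1{M^2}\sum_{a,b}\mathbb E_\sigma\Big\langle(f^j_a-h^j_a)(\cdot,\sigma)\,\overline{h^j_b(\cdot,\sigma)},\ \ g^j_a(\cdot,\sigma)\,\overline{g^j_b(\cdot,\sigma)}\Big\rangle,$$
$$\langle\hat v_j-w_j,w_{j-1}\rangle=\frac1{M^2}\sum_{a,b}\mathbb E_\sigma\Big\langle(f^j_a-h^j_a)(\cdot,\sigma)\,\overline{h^{j-1}_b},\ \ g^j_a(\cdot,\sigma)\,\overline{g^{j-1}_b}\Big\rangle.$$
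The inner products on the right are over $y\in\Sigma^{j-1}$. In each of them the second argument has the form $g(y,s)\overline{g(y,s')}$, which is a phase of order $k-1$ by Lemma 2. Condition (2) bounds each inner product in modulus by $2\tau$.

For the third claim, put $\Delta=w_j-w_{j-1}$. Since $\Delta$ depends only on $x_{\le j}$, we have $\langle F,\Delta\rangle=\langle v_j,\Delta\rangle$. Therefore
$$\begin{aligned}
\|F-w_{j-1}\|^2-\|F-w_j\|^2&=\|\Delta\|^2+2\operatorname{Re}\langle v_j-w_j,\Delta\rangle\\
&=\|\Delta\|^2+2\operatorname{Re}\langle v_j-\hat v_j,\Delta\rangle+2\operatorname{Re}\langle\hat v_j-w_j,\Delta\rangle\\
&\ge-\|v_j-\hat v_j\|^2-8\tau.
\end{aligned}$$
The last step completes the square in the first two terms and applies the second claim to the third. ∎

**Proof of Theorem 5: the gain.** We use induction on $k$, for all $n$ at once. If $k=0$ or $n=0$, then $\operatorname{cor}_k(f)=|\mathbb Ef|$. A constant $h$ has gain $|\mathbb Ef|^2-|h-\mathbb Ef|^2$, and Lemma 7 gives the claim.

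Now let $k,n\ge1$. Before the algorithm runs, fix $g\in\mathcal P_k$ with $|\langle f,g\rangle|=\operatorname{cor}_k(f)$, and use the notation of (3).

For $j\ge1$, the function $\hat v_j$ is the average of the i.i.d. functions $F(\cdot,z^a_{>j})$. These have norm at most one, and their mean is $v_j$ because $\mu$ is a product. Likewise, $w_0$ is the average of the i.i.d. numbers $Y_a\overline{g(z^a)}\in\mathbb D$, whose mean is $\mathbb EF=\langle f,g\rangle$. By Lemma 7, except with probability $(n+1)\delta/(4n)\le\delta/2$,
$$|w_0-\mathbb EF|\le\tau\qquad\text{and}\qquad\|\hat v_j-v_j\|\le\tau\quad\text{for all }j\in[n].$$

By the induction hypothesis and Lemma 6, all $nq$ calls to $\mathrm{Fit}_{k-1}$ succeed except with probability $\delta/2$. Their guarantees are exactly condition (2). When neither failure occurs,
$$\|F-w_0\|^2=\|F\|^2-|\mathbb EF|^2+|w_0-\mathbb EF|^2\le\|f\|^2-\operatorname{cor}_k(f)^2+\tau^2.$$
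Summing the third claim of Lemma 3 over $j$ and then applying the first, we get
$$\|f-h\|^2\le\|f\|^2-\operatorname{cor}_k(f)^2+\tau^2+n(8\tau+\tau^2).$$
The last two terms total at most $10n\tau=\epsilon$. ∎

**Proof of Theorem 5: the cost.** Let $n$ be the dimension of the outermost call, and put $A_l=A^{2^l}$. We claim that the parameters $\epsilon_l,\delta_l$ of every call to $\mathrm{Learn}$ at recursion depth $l$ satisfy
$$400n^2/\epsilon_l\le A_l,\qquad\ln(1/\delta_l)\le A_l.\tag{4}$$
This holds for $l=0$.

Consider a call that satisfies (4) and is not a base case. It has $1/\tau\le A_l/40$, $M\le A_l^3$, $T\le A_l^5$ and $K=2M$. It therefore makes at most $nqTMK\le A_l^{12}$ calls at the next depth. These have $\epsilon_{l+1}=\tau^2/4$ and $\delta_{l+1}\ge\delta_l/(4nqTMK)\ge\delta_l/A_l^{12}$. Hence
$$\frac{400n^2}{\epsilon_{l+1}}\le\Big(\frac{400n^2}{\epsilon_l}\Big)^2\le A_{l+1},\qquad\ln\frac1{\delta_{l+1}}\le A_l+12\ln A_l\le A_{l+1},$$
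which proves (4).

The depth is at most $k$, so there are at most $(k+1)\prod_{l<k}A_l^{12}=A^{O(2^k)}$ calls in total. Apart from its recursive calls, each performs $A_k^{O(1)}$ sampling steps, queries, gate creations and circuit evaluations. All the circuits together therefore have $A^{O(2^k)}$ gates. A query at depth $l$ costs one query to the original oracle and $O(l)$ circuit evaluations. The total time is $A^{O(2^k)}$. This bound holds on every run, because the number of passes is capped. ∎

## Appendix D: From Phases to Prediction

**Proof of Theorem 4.** Let $f(x)=\mathbb E[Y\mid X=x]$ and $\eta=\epsilon/4$. We will construct a $[-1,1]$-valued $u$ such that
$$|\langle f-u,u\rangle|\le\eta,\qquad|\langle f-u,\operatorname{sgn}u\rangle|\le\eta,\qquad|\langle f-u,c\rangle|\le\eta\quad\text{for all }c\in\mathcal C.\tag{5}$$

*The three claims follow from (5).* For the first,
$$\mathbb E(Y-c)^2-\mathbb E(Y-u)^2=\|u-c\|^2+2\langle f-u,u-c\rangle\ge-4\eta.$$
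For the second,
$$\langle f,\operatorname{sgn}u\rangle\ge\mathbb E|u|-\eta\ge\langle u,c\rangle-\eta\ge\langle f,c\rangle-2\eta,$$
and every classifier $b$ has $\operatorname{err}(b)=(1-\langle f,b\rangle)/2$. For the third, $1-Yu\ge0$ and $Yc\ge1$, so
$$\eta\ge\mathbb E[(Y-u)c]=\mathbb E[(1-Yu)\,Yc]\ge\mathbb E[1-Yu]\ge\mathbb P(Yu\le0)\ge\operatorname{err}(\operatorname{sgn}u).$$

*Discrete inputs.* Run $\mathrm{Fit}_k$ on the single target $f$ with $\tau=\eta/(2W)$. Use the multipliers $1$, $u$ and $\operatorname{sgn}u$, where $u=\operatorname{Re}h$ and $h$ is the current fit. By Theorem 5 and Lemma 6, with probability at least $1-\delta$,
$$\operatorname{cor}_k\big((f-h)d\big)\le\eta/W\qquad\text{for }d\in\{1,u,\operatorname{sgn}u\}.$$
For $d=u$ and $d=\operatorname{sgn}u$, test against the phase $1$ and take real parts. This gives the first two bounds in (5). For $d=1$, apply (1) and take real parts to get the third. The procedure makes $O(\tau^{-2})$ calls to $\mathrm{Learn}_k$ with accuracy $\tau^2/4$, so Theorem 5 gives the stated running time.

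*Real inputs.* Let $R=\lceil4nkW/\eta\rceil$. Cut the $i$th axis at the quantiles of $\mu_i$ of levels $1/R,\dots,(R-1)/R$. The *cells* are the cut points themselves and the open intervals that remain. There are fewer than $2R$ cells, and each open cell has mass at most $1/R$.

The cells containing $X_1,\dots,X_n$ have a product distribution over an alphabet of size $q=2R$, padded with null symbols if necessary. To answer a query on this discrete space, sample $X$ conditioned on the given cells and query its label. If one of the cells is null, answer $0$. This is an oracle for the conditional mean of $f$ given the cells. That conditional mean has the same inner product as $f$ with every function of the cells.

Run the discrete algorithm with $\eta/2$ in place of $\eta$ and $WW_0$ in place of $W$. Regard its output $u$ as a function on $\mathbb R^n$. The first two bounds in (5) follow at once.

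For the third bound, fix a point in each cell, and let $\xi(x)$ replace each coordinate of $x$ by the point of its cell. Take $c=\sum_l\varphi_l(p_l)\in\mathcal C$. Each $p_l\circ\xi$ has order $k$ as a function of the cells. By Lemma 1, $\|c\circ\xi\|_{(k)}\le WW_0$, and so
$$|\langle f-u,c\circ\xi\rangle|\le\eta/2.$$

It remains to compare $c$ with $c\circ\xi$. A univariate polynomial of degree at most $k$ has at most $k$ monotone pieces. On every line parallel to an axis, $c$ therefore has total variation at most $kW$. Pass from $X$ to $\xi(X)$ one coordinate at a time, and at step $i$ condition on the other coordinates, which are independent of $X_i$. A singleton cell causes no change. Each open cell has mass at most $1/R$, and the oscillations of $c$ over the open cells sum to at most $kW$. The expected absolute change at step $i$ is thus at most $kW/R$, and
$$\mathbb E|c(X)-c(\xi(X))|\le nkW/R\le\eta/4.$$
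Since $|f-u|\le2$, this proves the third bound in (5).

Finally, $q=O(nkW/\epsilon)$ and $W_0=(nq)^{O(k)}$. Substituting these into the discrete running time gives $(nW\log(1/\delta)/\epsilon)^{2^{O(k)}}$. ∎
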